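# Inference for Bandits under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The baseline reward in a bandit experiment usually drifts. Methods that tolerate arbitrary drift, such as Batched OLS (BOLS), rely on forced randomization and are less precise than methods that assume stationarity. We determine, for every two-arm algorithm, which margins can be detected by a test that is valid under arbitrary drift. The answer is given by the *replay distance* $D$, the number of actions that change when the algorithm is rerun on the recorded rewards. A discrepancy $\delta$ in the margin is detectable if and only if $\delta^2D\to\infty$.

We then show that forced randomization is unnecessary and that the loss of precision is avoidable. When the reward noise has finite Fisher information, fully deterministic UCB admits a test that is valid in finite samples under every drift. If there is no drift, this test attains the stationary rate up to a logarithmic factor. For clipped UCB with many batches, robustness to drift costs no asymptotic power, whereas BOLS needs about 2.8 times as many observations at clipping level 0.1.

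## 1 Introduction

Suppose a mobile health study uses a bandit algorithm to choose between two reminders. Afterwards the investigators want a confidence interval for the margin, the difference between the two expected rewards. Engagement changes over the study for reasons unrelated to the reminders. The allocation also changes over the study, so the margin is confounded with time.

Zhang, Janson and Murphy [1] remove this confounding by comparing the arms only within a batch. Their BOLS statistic needs both arms in every batch, so the action probabilities are clipped away from zero and one. Its precision is governed by $\sum_t\pi_t(1-\pi_t)$, where $\pi_t$ is the probability that pull $t$ goes to arm 1. This sum is zero for a deterministic algorithm. We ask whether it is the real limit on inference under drift, and show that it is not.

**Our first contribution is a necessary and sufficient condition for detecting a margin under arbitrary drift, for every algorithm.** Rerun the algorithm on the recorded rewards, adjusted by the hypothesized margin, and count the actions that change. This count $D$ is the effective sample size. A randomization test detects discrepancies much larger than $D^{-1/2}$, and no valid test of any kind detects much smaller ones.

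**Our second contribution is a drift-robust test for deterministic UCB, with no clipping and no batching.** We perturb logarithmically many rewards by a vanishing fraction of their standard deviation. This barely changes their distribution under the null, whatever the drift. We prove that it nevertheless changes enough of UCB's later actions to recover the stationary rate up to a logarithmic factor.

**Our third contribution is to show that robustness to drift can be free.** For the clipped UCB algorithm of [1] with many batches, a test that is exact under arbitrary drift has the same asymptotic power as a balanced trial without drift.

## 2 Related Work

**Inference under Non-Stationarity.** BOLS [1] and design-based intervals [2, 3] allow rewards to change over time, but require random assignment. Common shifts in the rewards have also been studied for selecting the best arm [4, 5], and [6] considers inference on the current effect in a non-stationary bandit. We know of no earlier test with a power guarantee that remains valid under arbitrary drift after a deterministic algorithm.

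**Inference under Stationarity.** Adaptive weighting restores asymptotic normality [7], and power in experiments with few batches is studied in [8, 9]. Under UCB the arm counts concentrate, which justifies the usual Wald interval [10, 11]. These guarantees do not cover drift.

**Randomization Tests.** Rerunning a randomized algorithm on fixed outcomes is a classical test [12]. It is known to be valid under time trends [13], and simulations show that it can lose much power [14]. Nair and Janson [15] develop more general randomization tests for adaptive data. Without perturbation, our test is the classical one. What is new is the characterization of its power and the matching bound for all other tests.

Our perturbation step uses the exchangeability device of Besag and Clifford [16] and resembles approximate co-sufficient sampling [17]. Noise has served as a source of randomization in regression discontinuity designs [18]. The intuition for UCB comes from Tanaka's equation, whose solution is not determined by its driving noise [19].

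## 3 Problem Formulation

**Setup and Notation.** There are $N$ pulls, with actions $A_t\in\{0,1\}$ and rewards
$$R_t=\mu_t+\Delta A_t+\epsilon_t,\qquad t\in[1:N].$$
The baseline $\mu\in\mathbb R^N$ is fixed, unknown and unrestricted. The algorithm is known. It chooses $A_t$ from the earlier actions and rewards and a random seed that is independent of $\epsilon$. Batched and deterministic algorithms are special cases.

Let $N_a$ be the number of pulls of arm $a$, and put $N_{\min}=\min(N_0,N_1)$ and $a_t=2A_t-1$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We test $H_0:\Delta=\Delta_0$ and set $\delta=\Delta-\Delta_0$.

**Condition 1** (Noise floor $s\in[0,1]$). If $s=0$, the noise is unrestricted. If $s>0$, the $\epsilon_t$ are independent and have absolutely continuous densities with Fisher information at most $s^{-2}$. The densities may be unknown and may vary with $t$.

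**Definition 1.** A p-value is *$s$-valid* if $\mathbb P(p\le\alpha)\le\alpha$ under $H_0$ for every $\alpha$, every $\mu$, and all noise satisfying Condition 1.

Inverting such p-values gives a confidence set with finite-sample coverage under every drift. We evaluate power under the following condition, which is never needed for validity.

**Condition 2** (Gaussian rewards). The $\epsilon_t$ are i.i.d. $\mathcal N(0,1)$.

## 4 The Information Available under Drift

### 4.1 The Replay Test

For $u\in\mathbb R^N$, let $\mathcal A(u)$ be the actions that the algorithm takes, with a fresh seed, when pulling arm $a$ at time $t$ returns $u_t+\Delta_0a$. Fix a statistic $S$, a number of replays $M$, and perturbation sizes $\eta\in[0,1]^N$. When $s=0$, take $\eta=0$ and read $\|\eta\|/s$ as zero.

1. Put $U=R-\Delta_0A$. Draw $G^0,\dots,G^M$ i.i.d. $\mathcal N(0,\operatorname{diag}(\eta_t^2))$ and put $V=U-G^0$.
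2. Let $A^0=A$ and $A^j=\mathcal A(V+G^j)$ for $j\ge1$. Put $S^j=S(A^j,V)$.
3. With $p^\pm=\#\{j\in[0:M]:\pm S^j\ge\pm S^0\}/(M+1)$, report
$$p=2\min(p^+,p^-)+\frac{\|\eta\|}{2s}.$$

Our default statistic is the OLS Z-statistic $Z=\sqrt{N_0N_1/N}\,(\bar V_1-\bar V_0)$. Here $\bar V_a$ is the mean of $V$ over the pulls of arm $a$, and $Z=0$ if an arm is never pulled.

**Theorem 1** (Validity). *For every algorithm and every statistic, the replay p-value is $s$-valid.*

See Appendix A for the proof.

### 4.2 Replay Distance Determines Power

**Definition 2.** The *replay distance* is $D=\#\{t:A^1_t\ne A_t\}$.

**Theorem 2** (Power of the replay test). *Assume Condition 2 and put $r=2/(M+1)+\|\eta\|/(2s)$. The following hold for every algorithm and all $x,y>0$.*

*(a) For any baseline, the likelihood statistic $S(A,V)=-\|V-\mu-\delta A\|^2$ gives*
$$\mathbb E p\le r+2\mathbb P(\delta^2D\le x)+2e^{-x/16}.$$

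*(b) If the baseline is constant, the OLS statistic gives*
$$\mathbb E p\le r+2\mathbb P(\delta^2D\le x)+2e^{-x/64}+2\mathbb P(\delta^2N_{\min}\le y)+16(1+\log_2N)e^{-y/2048}.$$

For the converse, let $\rho=\sqrt{1-s^2}$ and let $\xi$ be an independent standard normal vector. Define $D_s$ as the number of disagreements between $A$ and $\mathcal A(\mu+\delta A+\rho\epsilon+s\xi)$. When $s=0$, this is the replay distance $D$.

**Theorem 3** (Limit for all tests). *Assume Condition 2. For every algorithm, baseline, $s$-valid p-value $p$, level $\alpha\in(0,1)$ and $x>0$,*
$$\mathbb P(p\le\alpha)\le\mathbb P(\delta^2D_s>x)+\Phi\big(\sqrt{2x}+\Phi^{-1}(\alpha)\big).$$

The idea is that a drift can imitate the treatment effects of one run of the algorithm. A second run exposed to that drift is a replay of the first. Only the pulls on which they disagree reveal which run was real. Both theorems are proved in Appendix B.

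**Corollary 1** (Characterization). *Assume Condition 2 and let $s=0$. Along any sequence of algorithms, horizons, baselines and margins, the following are equivalent:*

*(i) Some $0$-valid p-values tend to zero in probability.*

*(ii) $\delta^2D\to\infty$ in probability.*

*Suppose also that the baseline is constant and $\delta^2N_{\min}/\log\log(N+2)\to\infty$ in probability, with $N\ge2$. Then both are equivalent to the OLS replay p-value tending to zero in probability as $M\to\infty$.*

**Proof.** Theorem 2 gives sufficiency in both statements. Under (i), Theorem 3 gives $\limsup\mathbb P(\delta^2D\le x)\le\Phi(\sqrt{2x}+\Phi^{-1}(\alpha))$ for every $x$. Let $\alpha\downarrow0$. ∎

Replay distance is never of smaller order than the information used by BOLS, when that information is large. If pull $t$ is freshly randomized with probability $\pi_t$, a replay disagrees with it with conditional probability at least $\pi_t(1-\pi_t)$. Hence $\mathbb E\exp\{\frac12\sum_t\pi_t(1-\pi_t)-D\}\le1$. The next section shows that $D$ can be far larger.

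## 5 The Replay Test for UCB

After $t$ pulls, let $N_a(t)$ and $\bar R_a(t)$ be the count and mean reward of arm $a$. Its index is
$$I_a(t)=\bar R_a(t)+b/\sqrt{N_a(t)}.$$
An unpulled arm has infinite index, and ties go to arm 0. A standard choice is $b=\sqrt{2\log N}$.

### 5.1 Deterministic UCB

Deterministic UCB always pulls the arm with the larger index. Without drift, $N_{\min}$ has order
$$N_*=\min(N,\,b^2/\Delta^2),$$
so the Wald interval has width of order $N_*^{-1/2}$. By Theorem 3, no $0$-valid test has power above its level, because $D_0=0$. Any positive noise floor changes this conclusion.

**Theorem 4** (Drift-robust inference without randomization). *Fix $s\in(0,1]$, and let $\log N\le b^2\le N$. Run the OLS replay test with $M\to\infty$ and*
$$\eta_t=s\,t^{-1/4}/b\ \text{ if $t$ is a power of two},\qquad\eta_t=0\ \text{ otherwise}.$$
*This test is $s$-valid for every $N\ge3$. Under Condition 2 with a constant baseline, $p\to0$ in probability as $N\to\infty$, uniformly over*
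$$|\Delta|\le1,\qquad|\Delta-\Delta_0|\ge\frac{(\log N_*)^3}{\sqrt{N_*}}.$$

The theorem covers zero, local and fixed margins. It also covers UCB that assigns each whole batch to one arm, by treating a standardized batch mean as one reward.

The reason for the result is that UCB stays with its current arm while rewards are good. A streak of good rewards therefore keeps two runs on *whichever* arms they currently hold, so a brief disagreement can become a long one. Agreement is fragile, since it lasts only while the two runs resolve every near-tie in the same way. Appendix C quantifies both effects.

### 5.2 Clipped UCB

Clipped UCB updates its indices after each batch of $n$ pulls. Each pull independently goes to the leading arm with probability $1-\pi_{\min}$, for a fixed $\pi_{\min}\in(0,\frac12)$.

**Theorem 5** (Robustness at no cost). *Let $b\to\infty$ and $nb^2/N\to0$. Run the OLS replay test with $\eta=0$ and $M\to\infty$. This test is $0$-valid for every $N$. Under Condition 2 with a constant baseline and $\Delta,\Delta_0=O(N^{-1/2})$,*
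$$p-2\Phi(-|Z^0|)\xrightarrow{P}0,\qquad Z^0-\tfrac12\delta\sqrt N\xrightarrow{D}\mathcal N(0,1).$$

No design or analysis improves on this non-centrality, even assuming stationarity. Against the null with the same midpoint of the arm means, the likelihood ratio under any algorithm is that of a Gaussian shift of size $|\delta|\sqrt N/2$.

For large batches, BOLS has non-centrality $\delta\sqrt{N\pi_{\min}(1-\pi_{\min})}$. It therefore needs $1/\{4\pi_{\min}(1-\pi_{\min})\}$ times as many observations. This factor is about 2.8 when $\pi_{\min}=0.1$ and about 25 when $\pi_{\min}=0.01$. See Appendix D for the proof.

## 6 Discussion

In [1], the failure of action probabilities to concentrate is what breaks classical inference. Under drift, variability of the actions is also what makes inference possible, and replay distance measures how much of it is usable. UCB has stable arm counts but an unstable order of pulls, and the order supplies the information.

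The results have several limits.

- Validity requires a known algorithm, an additive margin, and a baseline that does not react to the actions.
- Theorems 4 and 5 give power when the baseline is constant. Under strong drift the test stays valid, but a within-batch statistic may be more powerful.
- Our bounds concern the probability of covering each false margin. We do not show that the confidence set is an interval.
- For $s>0$, Theorems 2 and 3 use perturbations of different sizes, so the exact equivalence is proved only for $s=0$.

We also do not know whether the logarithm in Theorem 4 is necessary.

## Broader Impact

These methods may reduce the number of participants assigned to an apparently inferior treatment solely to protect the analysis. They require the deployed algorithm to be reproducible. Unrecorded changes to it would void the guarantees.

## A Validity of the Replay Test

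**Proof of Theorem 1.** Under $H_0$, $U=\mu+\epsilon$ is independent of all seeds and perturbations. Every $A^j$, including the observed $A^0$, is the output of the algorithm on $V+G^j$ with its own seed.

Consider the modified law in which $V$ is distributed as $U$ and is independent of all the $G^j$ and seeds. Under this law $S^0,\dots,S^M$ are exchangeable. So $2\min(p^+,p^-)\le u$ has probability at most $u$ for every $u\ge0$. If $\eta=0$, the modified law is the true law.

Otherwise, each noise density $f$ satisfies $\|\sqrt{f(\cdot+v)}-\sqrt f\|_2^2\le v^2/(4s^2)$. This squared distance is subadditive over products, and its square root bounds total variation. Thus $U-v$ and $U$ are within $\|v\|/(2s)$ in total variation for every fixed vector $v$. Conditioning on $G^0$, the true and modified laws are within $\mathbb E\|G^0\|/(2s)\le\|\eta\|/(2s)$. This is the term added to the p-value. ∎

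## B Power and Replay Distance

Write $A'$ for the replay. By symmetry assume $\delta>0$, since the case $\delta=0$ is trivial.

### B.1 Proof of Theorem 2

We have $V=\mu+\delta A+e$ with $e=\epsilon-G^0$. Given the past and $(A_t,A'_t)$, the variable $e_t$ is centered normal with variance at most 2. Let $W=\sum_{t:A_t\ne A'_t}a_te_t$. Then $\mathbb E e^{-\lambda W-\lambda^2D}\le1$ for every $\lambda$. Taking $\lambda=u\delta/2$ for $u>0$ gives
$$\mathbb P(W\le-u\delta D,\ \delta^2D>x)\le e^{-u^2x/4}.\tag{1}$$
Since $\mathbb Ep\le r+2\mathbb P(S^1\ge S^0)$, it remains to bound the last probability.

**(a)** Here $S^0-S^1=\delta^2D+2\delta W$. Apply (1) with $u=1/2$.

**(b)** Divide the pulls into four cells by the value of $(A_t,A'_t)$. Let $n_c$ be the size of cell $c$ and $W_c$ the sum of $e_t$ over it.

The partial sums over the first $k$ members of a cell exceed $u$ in absolute value with probability at most $2e^{-u^2/(4k)}$. Take a union bound over cells and dyadic ranges of $n_c$. Outside an event of probability $8(1+\log_2N)e^{-y/2048}$, we get $W_c^2\le yn_c/256$ for all $c$. Then
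$$|\langle v,e\rangle|\le\sqrt y\,\|v\|/8\quad\text{for every $v$ that is constant on cells}.\tag{2}$$

Assume (2) and $\delta^2N_{\min}>y$. Let $f=\mu+\delta A$, which has two levels $\delta$ apart. Let $\hat f$ and $\hat f'$ be the two-group least squares fits to $V$ based on $A$ and $A'$. By (2), $\|\hat f-f\|\le\sqrt y/8$. So each level of $\hat f$ is within $\delta/8$ of its target, and $Z^0>0$.

Suppose $Z^1\ge Z^0$. The residual sum of squares equals the total sum of squares minus $Z^2$, so
$$\|V-\hat f'\|\le\|V-\hat f\|\le\|V-f\|.$$
Expanding and using (2) gives $\|\hat f'-f\|\le\sqrt y/4<\delta\sqrt{N_{\min}}/4$. Hence each level of $f$ is within $\delta/4$ of a level of $\hat f'$.

The levels $\beta'_0,\beta'_1$ of $\hat f'$ satisfy $\beta'_0<\beta'_1$ because $Z^1>0$. Their midpoint $\bar\beta'$ is within $\delta/4$ of the midpoint of the levels of $f$. Since $\hat f$ is the best fit based on $A$,
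$$0\ge\sum_t\big[(V_t-\beta'_{A'_t})^2-(V_t-\beta'_{A_t})^2\big]=2(\beta'_1-\beta'_0)\sum_{t:A_t\ne A'_t}a_t(V_t-\bar\beta').$$
The last sum is at least $\delta D/4+W$. Apply (1) with $u=1/4$. ∎

### B.2 Proof of Theorem 3

Let $(\epsilon_t,\epsilon'_t)$ be i.i.d. standard normal pairs with correlation $\rho$. Run two copies of the algorithm with independent seeds, giving them the rewards $U_t+\Delta_0A_t$ and $U'_t+\Delta_0A'_t$. Define two laws by
$$P:\ (U_t,U'_t)=(\mu_t+\delta A_t)(1,1)+(\epsilon_t,\epsilon'_t),$$
$$Q:\ (U_t,U'_t)=(\mu_t+\delta A'_t)(1,1)+(\epsilon_t,\epsilon'_t).$$
Compute $p$ from the first run. Under $P$ that run is the true experiment, and the number of disagreements is $D_s$.

Under $Q$, $A'$ depends only on $\epsilon'$ and its own seed. Write $\epsilon=\rho\epsilon'+s\xi$ with $\xi$ standard normal and independent of $\epsilon'$. Given $(A',\epsilon')$, the first run has margin $\Delta_0$, fixed baseline $\mu+\delta A'+\rho\epsilon'$, and noise $s\xi$. Therefore $Q(p\le\alpha)\le\alpha$.

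Let $d=\lfloor x/\delta^2\rfloor$. Let $P_d$ follow the rule of $P$ through the first $d$ disagreements and the rule of $Q$ afterwards. Then $P_d$ and $P$ agree on $\{D_s\le d\}$.

At each of these disagreements, $P_d$ and $Q$ differ only in the mean of $(U_t+U'_t)/2$. The difference is $\theta=\delta\sqrt{2/(1+\rho)}$ standard deviations. Hence
$$\frac{dP_d}{dQ}=\prod_{i\le\min(D_s,d)}e^{\theta\chi_i-\theta^2/2},$$
where the $\chi_i$ are successive standard normal innovations under $Q$.

If fewer than $d$ occur, complete the list with independent standard normals. The full product has conditional expectation $dP_d/dQ$, and it is the likelihood ratio of a Gaussian shift of size $\theta\sqrt d\le\sqrt{2x}$. The Neyman–Pearson lemma gives $P_d(p\le\alpha)\le\Phi(\sqrt{2x}+\Phi^{-1}(\alpha))$. Adding $P(D_s>d)$ finishes the proof. ∎

## C Deterministic UCB

Validity follows from Theorem 1, so it remains to prove the power statement in Theorem 4. The letters $c,C$ denote positive absolute constants. By shift invariance take $\mu=0$. The replay $A'$ receives
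$$R'_t=R_t+\Delta_0(A'_t-A_t)+\zeta_t=\Delta A'_t-\delta(A'_t-A_t)+\epsilon_t+\zeta_t,$$
where $\zeta=G^1-G^0$. If an arm with $k$ pulls and mean $\bar R$ receives a reward $R$, its index changes by
$$\frac{R-\bar R-h_k}{k+1},\qquad h_k=b(k+1)\big(k^{-1/2}-(k+1)^{-1/2}\big)\in[0,b/\sqrt k].\tag{3}$$

A run *switches* at step $t$ if its actions at $t$ and $t+1$ differ. We show that the observed run switches often, and that it cannot do so while $D$ stays small.

Let $m$ be the largest power of two not exceeding $N_*/20000$. Since $N_*\ge b^2$, we have $m\to\infty$ and $\kappa:=b/\sqrt m\le C$. Put $\lambda=\kappa+|\delta|$, and fix an integer $d\in[1,m/10]$.

Call time $t$ *regular* if all of the following hold:

- Both arms have at least $m/3$ pulls in both runs.
- The observed arm means are at most $\kappa$ in absolute value.
- The replayed arm means are at most $4\kappa+|\delta|$ in absolute value.

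Let $\tau$ be the first $t\ge m$ that is irregular, equals $2m-1$, or by which $d$ disagreements have occurred. Let $L$ count the observed switches at steps in $(m,\tau]$.

There is no perturbation at these steps. By (3), the index of the pulled arm in either run changes by $(\epsilon_t+u_t)/(k+1)$, where $u_t$ is predictable and $|u_t|\le\lambda':=C\lambda$. In the observed run, $|u_t|\le C\kappa$.

### C.1 The Observed Run Switches Often

**Lemma 1.** *With probability tending to one, $N_{\min}\ge0.47m$, and either $D\ge d$ or $L\ge cb\sqrt{m/\log m}$.*

**Proof.** Apply the dyadic bound of Appendix B.1 to each arm. Since $b^2\ge\log N$, with probability tending to one the mean of its first $k$ noise terms is at most $b/(100\sqrt k)$ in absolute value for all $k\le N$. Also $|\Delta|\le b/(100\sqrt{2m})$. Hence, for $2\le t\le2m$,
$$0.98\,b\le I_a(t)\sqrt{N_a(t)}\le1.02\,b.$$
So an arm is pulled only if its count is at most $1.084$ times the other count. This gives $N_a(t)\in[0.47t,0.53t]$ for $t\in[m,2m]$ and large $m$.

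In the replay, the sum of $\epsilon_t+\zeta_t$ over the pulls of one arm is a martingale. By Doob's inequality, with probability tending to one it stays within $b\sqrt m$ of zero until time $2m$. If these events hold and $D<d$, every time in $[m,2m)$ is regular, so $\tau=2m-1$.

The smaller observed index is at least $1.34\kappa$ at time $m$ and at most $1.02\kappa$ at time $2m-1$. It decreases only at a switch, and then by at most one increment (3). With probability tending to one, all these increments are at most $C\sqrt{\log m}/m$ in absolute value. Dividing the total decrease by this bound proves the claim. ∎

### C.2 Disagreement Persists

Call a step $t\in(m,\tau]$ a *break* if $A_t\ne A'_t$ and at least one run switches at $t$. Let $K$ be the number of breaks.

**Lemma 2.** *$K\le d$ and $\mathbb EK\le C(\sqrt d+\lambda d)$.*

**Proof.** The first claim is immediate, and it implies the second when $\lambda'>1$. Otherwise put $k=\min(d,\lfloor\lambda'^{-2}\rfloor)$.

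Let $\Sigma_i$ be a standard Gaussian random walk, and let $B=\{\Sigma_1,\dots,\Sigma_k>0\}$. We use two classical facts [20, XII.7 and XVIII.5]. First, $\mathbb P(B)=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. Second, the first descending ladder height has mean absolute value $1/\sqrt2$.

Optional stopping gives $\mathbb E[\Sigma_k;B]\le1/\sqrt2$, so $\mathbb E[\Sigma_k\mid B]\le\sqrt{2k}$. By a change of measure and Jensen's inequality,
$$\mathbb P(\Sigma_i>\lambda'i\text{ for all }i\le k)=\mathbb E\big[e^{-\lambda'\Sigma_k-k\lambda'^2/2};B\big]\ge c/\sqrt k.\tag{4}$$

Start a trial at the first disagreement in $(m,\tau]$. End it at the first break, after $k$ steps, or at $\tau$, whichever comes first. Start the next trial at the next disagreement. A trial *succeeds* if it contains no break.

Suppose the partial sums of $\epsilon_t-\lambda'$ from the start of a trial stay positive for $k$ steps. The weights in (3) are positive and decreasing. Summation by parts then shows that, in each run, the index of the current arm stays above its starting value throughout the trial. So neither run switches. By (4), each trial succeeds with conditional probability at least $c/\sqrt k$.

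Every step of a trial is a disagreement, so at most $d/k+1$ trials succeed. The expected number of trials is therefore at most $Cd/\sqrt k\le C(\sqrt d+\lambda d)$. Every break ends a trial. ∎

### C.3 Agreement Is Fragile

Let $\mathcal H$ be the following event. For every $x\ge2$, any $x$ consecutive observed switches in $(m,\tau]$ include one in each direction that leaves
$$|I_1-I_0|\le\frac{C\log m}{xm}.$$

**Lemma 3.** *For $C$ large enough, $\mathbb P(\mathcal H)\to1$.*

**Proof.** Almost surely, the observed run switches at $t$ exactly when $\epsilon_t<-y_t$, for a predictable $y_t\ge-C$. The resulting index gap is at most $3(-y_t-\epsilon_t)/m$.

The normal hazard rate is bounded below on $[-C,\infty)$. So, given the past and a switch at $t$, the undershoot $-y_t-\epsilon_t$ exceeds $v$ with probability at most $e^{-cv}$. Among $x$ consecutive switches, each direction occurs at least $x/3$ times. All undershoots in one direction exceed $v$ with probability at most $e^{-cvx/3}$. Take $v=C\log m/x$, and sum over the at most $2m^2$ choices of first switch, length and direction. ∎

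For $t\in[m,\tau]$, consider the unbroken stretch of agreeing steps $t+1,t+2,\dots$, cut off at $\tau$. Let $L_t$ be the number of observed switches in this stretch, which may be empty. Every observed switch at a disagreement is a break, so
$$L\le K+L_m+\sum_{t\text{ a break}}L_t.\tag{5}$$

**Lemma 4.** *We have $\mathbb E[L_m;\mathcal H]\le C(\log m)^2/\eta_m$. For $m<t<2m$,*
$$\mathbb E[L_t;\ t\text{ is a break},\ \mathcal H]\le C(\log m)^{5/2}\big\{\mathbb P(t\text{ is a break})+m^{-2}\big\}.$$

**Proof.** Generate the observed run from two independent lists of rewards, one per arm, each read in order. Condition on a past in which $t\le\tau$, $A_t=a$ and $A'_t=1-a$. Condition also on all list entries after the one read at step $t$. Then $\epsilon_t$ is still standard normal.

Let $\Gamma(e)$ be the observed action sequence after step $t$ when $\epsilon_t=e$. Let $\Gamma'(e)$ be the sequence that the replay would produce by reading the same remaining lists. While the two runs agree before time $2m$, they receive identical rewards. So $\Gamma'(\epsilon_t)$ is the actual replay up to the next disagreement.

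*Monotonicity.* Raising an arm's reward total, with the lists fixed, can only raise its number of pulls by any later time. Indeed, compare the original and altered runs whenever their counts coincide. The altered run has a larger index for this arm and the same index for the other, so it pulls this arm if the original does. The two count paths therefore cannot cross.

The noise $e$ is credited to arm $a$ in the observed run and to arm $1-a$ in the replay. Hence the counts of arm $a$ are nondecreasing in $e$ along $\Gamma(e)$ and nonincreasing in $e$ along $\Gamma'(e)$.

*Only one common path is possible.* For $x\ge2$, let $E_x$ be the set of $e$ for which $\Gamma(e)$ and $\Gamma'(e)$ share an initial segment containing $x$ changes of arm. For each such $e$, take the shortest such segment. Suppose $e<\tilde e$ both lie in $E_x$. Over the shorter of their two segments, the counts of arm $a$ satisfy
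$$\Gamma(e)\le\Gamma(\tilde e)=\Gamma'(\tilde e)\le\Gamma'(e)=\Gamma(e).$$
So the segment is the same for all $e\in E_x$.

*That path confines $e$ to a short interval.* Suppose $L_t\ge x+1$ and $\mathcal H$ holds. Then $\epsilon_t\in E_x$. Along the common segment, the observed gap $I_a-I_{1-a}$ is affine in $e$ with slope at least $1/(2m)$.

By $\mathcal H$, the segment contains a switch in each direction with gap at most $C\log m/(xm)$. Moving $e$ by more than $2C\log m/x$ in either direction reverses one of these two decisions. Thus $E_x$ has diameter at most $C\log m/x$, after enlarging $C$.

The set $E_x$ is fixed by our conditioning. A break occurs exactly when $\epsilon_t<-y$, for a threshold $y$ fixed by the past. The conditional probability that $t$ is a break, $L_t\ge x+1$ and $\mathcal H$ holds is therefore at most
$$\frac{C\log m}x\,\phi(\max(y,0))\le\frac{C\log m}x\Big\{\sqrt{\log m}\,\Phi(-y)+m^{-2}\Big\}.$$
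Here we used $\phi(y)\le(1+y)\Phi(-y)$ for $0\le y\le2\sqrt{\log m}$, and $\phi(y)\le m^{-2}$ for larger $y$. Sum over $2\le x\le m$, and add $2\Phi(-y)$ for the first two switches. Averaging over the past proves the second claim.

For $L_m$, condition instead on the past before step $m$, on $\epsilon_m+\zeta_m$, and on the later list entries. Now $\Gamma'$ does not depend on $e=\epsilon_m$, and $\Gamma$ is monotone as before. So the same diameter bound holds. The conditional density of $\epsilon_m$ is at most $C/\eta_m$, and summing over $x$ proves the first claim. ∎

### C.4 Proof of Theorem 4

Combining (5), Lemmas 1–4 and Markov's inequality gives
$$\mathbb P(D<d)\le o(1)+\frac{C(\log m)^3}{b\sqrt m}\Big\{\min(d,\sqrt d+\lambda d)+\eta_m^{-1}\Big\}.\tag{6}$$

Put $\omega=\min(b,\log m)^{1/2}$ and $d=\lceil\omega/\delta^2\rceil$. Then $\omega\to\infty$. Since $|\delta|\ge c(\log m)^3/\sqrt m$, we also have $d=o(m)$. The terms in (6) tend to zero:

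- The term involving $\eta_m$ is $O\big((\log m)^3m^{-1/4}/s\big)$.
- If $|\delta|\ge1$, then $d\le\omega+1$, and the other term is $o(1)$.
- If $|\delta|<1$, then $\sqrt d+\lambda d\le C\omega(|\delta|^{-1}+\kappa\delta^{-2})$. The other term is then at most $C\omega\{b^{-1}+(\log m)^{-3}\}=o(1)$.

So $\delta^2D\ge\omega$ with probability tending to one. By Lemma 1, also $\delta^2N_{\min}>y:=c(\log N_*)^6$ with probability tending to one. Since $N_*\ge\log N$, we have $(\log N)e^{-y/2048}\to0$. Finally, $\|\eta\|/(2s)\le1/b$. Theorem 2(b) with $x=\omega/2$ gives $\mathbb Ep\to0$. All the bounds are uniform over the stated margins. ∎

## D Clipped UCB

Validity again follows from Theorem 1. By shift invariance take $\mu=0$, and first suppose $\Delta=\Delta_0$. Then $U=\epsilon$. The observed run and its replays are i.i.d. given $\epsilon$, and each has the law of the actual experiment. Primes refer to one replay.

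**Lemma 5.** *$N_1/N\to\frac12$ and $N^{-1}\sum_ta_ta'_t\to0$ in probability.*

**Proof.** Put $g=1-2\pi_{\min}$ and $X_t=N\{I_1(t)-I_0(t)\}$. Let $\underline t$ be the last batch end at or before $t$. Given the past, $a_{t+1}$ and $a'_{t+1}$ are independent, with means $g\operatorname{sgn}X_{\underline t}$ and $g\operatorname{sgn}X'_{\underline t}$. For the second claim it therefore suffices to show that $\operatorname{sgn}(X_{\underline t}X'_{\underline t})$ averages to zero. Fix $\gamma\in(0,1)$.

*Step 1: stability.* We claim that, uniformly in $t\in[\gamma N,N]$,
$$\bar R_a(t)=O_P(N^{-1/2}),\quad N_1(t)-N_0(t)=O_P(N/b),\quad X_t=O_P(\sqrt N).\tag{7}$$

Let $\gamma'=g\gamma/4$. Clipping makes both counts of order $N$ from time $\gamma'N$ on. Doob's inequality then gives the first bound on $[\gamma'N,N]$.

The two bonuses differ by at least $b|N_1(t)-N_0(t)|/(2N^{3/2})$. So, for a large constant $K_0$ and with probability as close to one as desired, the less-pulled arm leads whenever $|N_1(t)-N_0(t)|>K_0N/b$. Outside this band, widened by $n$, the compensator of $N_1(t)-N_0(t)$ moves toward zero at speed $g$. Its martingale part is uniformly $O_P(\sqrt N)$.

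The count difference thus reaches the band before time $\gamma N$ and then stays within $O_P(N/b+n+\sqrt N)=O_P(N/b)$. The third bound follows from the first two. In particular, $N_1/N\to1/2$.

*Step 2: tightness.* Stop both runs at the first $t\ge\gamma N$ at which (7) fails with a large fixed constant. This has arbitrarily small probability, and constants below may depend on that choice and on $\gamma$. Before stopping, (3) gives
$$X_{t+1}-X_t=a_{t+1}\frac{2N}t(1+o(1))\Big\{\epsilon_{t+1}-\frac b{\sqrt{2t}}(1+o(1))\Big\}.\tag{8}$$
The $o(1)$ terms are uniform and are determined before $\epsilon_{t+1}$ is drawn. The conditional mean of $X_{t+1}^2-X_t^2$ is therefore at most
$$C-\frac{cb}{\sqrt N}|X_t|+\frac{Cb}{\sqrt N}|X_t-X_{\underline t}|.$$
The last term has expectation $O(b\sqrt{n/N})=o(1)$. Summing from the first batch end after $\gamma N$ shows that the time average of $\mathbb E|X_t|$ before stopping is $O(\sqrt N/b)$.

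Let $t_0$ be uniform on the integers in $[\gamma N,N]$ and independent of everything else. Then $bX_{t_0}/\sqrt N$ and $bX'_{t_0}/\sqrt N$ are tight.

*Step 3: the local limit.* Put $\kappa=b/\sqrt{2t_0}$ and
$$Y(r)=\frac{\kappa t_0}{2N}X_{t_0+\lfloor r/\kappa^2\rfloor},$$
and define $Y'$ likewise. A bounded range of $r$ spans $o(N)$ pulls, and one batch spans $n\kappa^2=o(1)$ units of $r$.

By (8), $(Y,Y')$ is tight with continuous limit points. Each coordinate of a limit has unit diffusion coefficient and bounded drift, so it spends zero time at the origin. The sign functions in the conditional means and covariances therefore pass to the limit. Every limit solves the martingale problem with
$$\text{drift }-g(\operatorname{sgn}y,\operatorname{sgn}y'),\qquad\text{covariance }\begin{pmatrix}1&g^2\operatorname{sgn}(yy')\\g^2\operatorname{sgn}(yy')&1\end{pmatrix}.$$

Bass and Pardoux [21] prove that a martingale problem is well posed when its drift is bounded and measurable, and its covariance is uniformly positive definite and constant on each cell of a finite polyhedral partition. This applies because $g<1$. So the limit is strong Markov, and its transition law is invariant under $y\mapsto-y$.

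Let $J(r)=\operatorname{sgn}(Y(r)Y'(r))$. Reflect $Y$ at its first zero after time $r$. Given the initial state, for $r'>r$,
$$|\mathbb E J(r)J(r')|\le\mathbb P(Y\text{ has no zero in }[r,r'])\le\frac{|Y(0)|+C}{g(r'-r)}.$$
The last inequality holds because $|Y|$ is reflected Brownian motion with drift $-g$. Hence $H^{-1}\int_0^HJ(r)\,dr\to0$ in $L^1$ as $H\to\infty$. The convergence is uniform over limit points, by Step 2.

Averaging these local averages over $t_0$ recovers the average of $\operatorname{sgn}(X_{\underline t}X'_{\underline t})$ over $[\gamma N,N]$, up to $o(1)$. Let $N\to\infty$, then $H\to\infty$, then $\gamma\downarrow0$. ∎

**Proof of Theorem 5.** Suppose $\Delta=\Delta_0$. Lemma 5 gives $Z^j=N^{-1/2}\sum_ta^j_t\epsilon_t+o_P(1)$. It also gives $(Z^0,Z^1)\xrightarrow{D}\mathcal N(0,I_2)$, by the martingale central limit theorem.

We follow Hoeffding's argument [22]. The conditional distribution function $F(z)=\mathbb P(Z^1\le z\mid\epsilon)$ has mean tending to $\Phi(z)$ and second moment tending to $\Phi(z)^2$. So $F\to\Phi$ uniformly in probability. Since $M\to\infty$, the same holds for the empirical distribution of the replayed statistics. Thus $p-2\Phi(-|Z^0|)\to0$ in probability.

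For $\Delta\ne\Delta_0$, compare the true law with the stationary null that has the same midpoint of the arm means. Under that null, the log likelihood ratio is
$$\frac\delta2\sum_ta_t\epsilon_t-\frac{N\delta^2}8,$$
and $\sum_ta_t\epsilon_t$ is exactly $\mathcal N(0,N)$. The two laws are therefore contiguous, so the approximation of $p$ carries over. Le Cam's third lemma, applied along subsequences on which $\delta\sqrt N$ converges, gives the limit of $Z^0$. ∎
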